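# A Short Invariance Proof of the Velocity-Based Universal Shifted Performance Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main analysis result of Koelewijn, Weiland, and Tóth derives stability and performance with respect to all forced equilibria of a nonlinear system from dissipativity of its time-differentiated dynamics. Its performance part concerns systems $\dot x=f(x)+Bw$, $z=Cx$, with $CB=0$ and a compact convex invariant state set, and it relies on a lower bound for the output velocity. We prove this part by one geometric argument: under that bound, the weighted output error of a solution starting at rest is identically zero. The argument needs neither a storage function nor an exosystem, and it covers all positive semidefinite input weights, for which the original proof has a gap. An example shows that the lower bound has to be assumed. We also show that the accompanying conjecture is false, as is the closed-loop theorem derived from it. For well-posed loops satisfying a strict matrix inequality, we prove a weaker closed-loop theorem.

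**Index Terms.** Equilibrium-independent dissipativity, velocity form, invariant sets, linear parameter-varying systems.

## I. Introduction

A controller that tracks setpoints or rejects constant loads operates around equilibria that are not known in advance. This calls for guarantees that hold at all forced equilibria [2], [3]. Koelewijn, Weiland, and Tóth [1] call such guarantees *Universal Shifted Stability* (USS) and *Universal Shifted Performance* (USP). They study them through *Velocity Dissipativity* (VD), which can be checked with *Linear Parameter-Varying* (LPV) methods.

For stability, this approach goes back to Krasovskii's method [4], with related results for passive systems in [5] and for networks in [6]. The step to performance is made in [1, Theorem 6]. Its proof rescales the supply function, integrates the dissipation inequality, and compares the input and output velocities with the corresponding deviations from equilibrium. The input comparison is valid for scalar weights, but not for general ones. It is further conjectured in [1] that VD always implies shifted dissipativity with the same quadratic supply. The closed-loop result [1, Theorem 12] is derived from this conjecture, which is still reported as unproved in [7].

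We take as the main theorem of [1] its analysis result, Theorems 5 and 6, which does not depend on the conjecture. Our contributions are as follows.

- **C1:** We prove [1, Theorem 6] with fewer hypotheses and a stronger conclusion. The dissipativity, the exosystem, and the integral estimates are replaced by the invariance of one convex set. We retain the output-velocity bound [1, (20)] as a hypothesis. Although [1, Proposition 1] asserts that this bound always holds, it does not, and the theorem fails without it.
- **C2:** We disprove [1, Conjecture 1], as well as the asymptotic stability and gain claims of [1, Theorem 12]. That closed-loop theorem therefore cannot be proved as stated.
- **C3:** For a well-posed closed loop satisfying a strict LPV inequality on a compact region, we give a short proof of three weaker properties: a velocity gain bound, convergence to some equilibrium under constant inputs, and stability of interior equilibria.

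The stability part of the main theorem is included for completeness, with its classical proof.

Section II contains the definitions and Section III the main theorem. Section IV treats the closed loop. The counterexamples are given in Section V, and Section VI concludes. Proofs of the theorems are collected in the Appendix.

*Notation.* The Euclidean norm is $\|\cdot\|$. We write $\|v\|_M^2=v^\top Mv$ and $\|w\|_{2,T}^2=\int_0^T\|w(t)\|^2dt$. For a nonempty closed convex set $\mathcal S$, the nearest-point map is $\Pi_{\mathcal S}$. We use the standard facts that $\Pi_{\mathcal S}$ is continuous, that $\operatorname{dist}(\cdot,\mathcal S)^2$ has gradient $2(a-\Pi_{\mathcal S}a)$ at $a$, and that $b\in\mathcal S$ equals $\Pi_{\mathcal S}a$ if and only if

$$(a-b)^\top(q-b)\le0\qquad\text{for all }q\in\mathcal S.$$

## II. Universal Shifted Stability and Performance

### A. Nonlinear system

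Consider

$$\dot x=f(x,w),\qquad z=h(x,w),\tag{1}$$

with $f,h\in\mathcal C_1$, state set $\mathcal X\subseteq\mathbb R^n$ (open or closed), and input set $\mathcal W$. As in [1], solutions are unique and forward complete in $\mathcal X$. In particular, $\mathcal X$ is invariant under every constant input in $\mathcal W$. Inputs are taken to be continuous. An equilibrium is a triple $(x_*,w_*,z_*)$ with $f(x_*,w_*)=0$ and $z_*=h(x_*,w_*)$.

### B. Stability and performance notions

**Definition 1 (Universal shifted stability).** System (1) is USS if each equilibrium state $x_*$ is Lyapunov stable under its input $w\equiv w_*$. It is *Universally Shifted Asymptotically Stable* (USAS) if each is asymptotically stable.

**Definition 2 (Universal shifted gain).** System (1) has $\mathcal L_{\mathrm s2}$-gain bound $\gamma$ if there is a function $\zeta$ such that

$$\|z-z_*\|_{2,T}\le\gamma\|w-w_*\|_{2,T}+\zeta(x(0),x_*)\tag{2}$$

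for all solutions, all equilibria, and all $T\ge0$.

The $(Q,S,R)$ supply function is $s(a,b)=a^\top Qa+2a^\top Sb+b^\top Rb$. The system is $(Q,S,R)$-*Universally Shifted Dissipative* (USD) if, for every equilibrium, it is dissipative with supply $s(w-w_*,z-z_*)$ and a continuous storage function that is positive definite about $x_*$. Integration shows that $(\gamma^2I,0,-I)$-USD implies (2).

## III. Velocity-Based Analysis

### A. Velocity dissipativity and induced stability

**Definition 3 (Velocity dissipativity).** System (1) is VD for a continuous supply function $s$ if there is a positive definite $V\in\mathcal C_1$ such that

$$V(\dot x(t_1))-V(\dot x(t_0))\le\int_{t_0}^{t_1}s(\dot w,\dot z)\,dt\tag{3}$$

for all $t_1\ge t_0\ge0$ and all solutions with $w\in\mathcal C_1$. For the quadratic supply above, we write $(Q,S,R)$-VD.

**Assumption 1.** Each constant input has at most one equilibrium state.

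We call (1) *observable* if, under each equilibrium input, only constant solutions have a constant output. This is the property invoked in the proof of [1, Theorem 5]. It holds if each such input distinguishes all pairs of states. Distinguishability by some input is not enough; see Section V-A.

**Theorem 1 (USS from VD; [1, Theorem 5]).** *Let (1) satisfy Assumption 1 and be VD with $s(0,b)\le0$ for all $b$. Then it is USS. If it is also observable and $s(0,b)<0$ for $b\ne0$, then it is USAS.*

*Proof:* See Appendix A.

### B. Induced universal shifted performance

We now consider

$$\dot x=f(x)+Bw,\qquad z=Cx.\tag{4}$$

Fix an equilibrium $(x_*,w_*,z_*)$ and a matrix $R\preceq0$.

**Assumption 2.** The set $\mathcal X$ is compact and convex, and $CB=0$.

**Assumption 3.** There is an $\alpha>0$ such that, for all $x\in\mathcal X$,

$$(f(x)-f(x_*))^\top C^\top RC\,(f(x)-f(x_*))\le\alpha^{-1}(x-x_*)^\top C^\top RC\,(x-x_*).\tag{5}$$

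Inequality (5) is [1, (20)], where $f(x)-f(x_*)$ is written as an averaged Jacobian times $x-x_*$. It defines the constant $\alpha$ appearing in [1, Theorem 6].

Put $L=(-R)^{1/2}C$. Since $Cf(x_*)=-CBw_*=0$, inequality (5) reads

$$\|L(x-x_*)\|\le\sqrt\alpha\,\|Lf(x)\|\qquad\text{for all }x\in\mathcal X.\tag{6}$$

**Theorem 2 (USP by invariance).** *Let (4) satisfy Assumptions 2 and 3. Then every solution with $\dot x(0)=0$ satisfies*

$$R\,(z(t)-z_*)=0\qquad\text{for all }t\ge0.\tag{7}$$

*Consequently, for all $Q\succeq0$, $\beta\ge0$, and $T>0$,*

$$\int_0^T\Big[\beta^2(w-w_*)^\top Q(w-w_*)+\alpha^{-1}(z-z_*)^\top R(z-z_*)\Big]dt\ge0.\tag{8}$$

*Proof:* See Appendix B.

Applied at each equilibrium, (8) is the conclusion of [1, Theorem 6], with the same constants. That theorem additionally assumes unique equilibria, $(Q,0,R)$-VD, and an input generated by $\dot w=A_{\mathrm w}(w-w_*)$, with $A_{\mathrm w}$ Hurwitz and $\|A_{\mathrm w}\|\le\beta$. None of these is needed. Identity (7) also shows how restrictive Assumption 3 is: starting from rest, no input can move the weighted output.

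**Remark 1.** For $(Q,R)=(\gamma^2I,-I)$, the argument of [1] is valid and can be compressed to one line. For any initial state,

$$\alpha^{-1}\|z-z_*\|_{2,T}^2\le\|\dot z\|_{2,T}^2\le\gamma^2\|\dot w\|_{2,T}^2+V(\dot x(0))\le\gamma^2\beta^2\|w-w_*\|_{2,T}^2+V(\dot x(0)),$$

by (6), (3), and the exosystem, respectively. This gives the constant $\sqrt\alpha\,\beta\gamma$ of [1, Corollary 1], and it remains the most elementary argument in this special case.

For general $Q$, the last comparison is made pointwise in [1] and requires $A_{\mathrm w}^\top QA_{\mathrm w}\preceq\beta^2Q$. This fails for every $\beta$ when

$$Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad A_{\mathrm w}=\begin{bmatrix}-1&1\\0&-1\end{bmatrix}.$$

Our proof of Theorem 2 has no such step.

## IV. Closed-Loop Stability and Performance

### A. Controller realization

The generalized plant of [1] is

$$\dot x=f(x,u)+B_{\mathrm w}w,\qquad z=h_{\mathrm z}(x,u)+D_{\mathrm{zw}}w,\qquad y=h_{\mathrm y}(x,u)+D_{\mathrm{yw}}w.\tag{9}$$

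Here $f,h_{\mathrm z},h_{\mathrm y}\in\mathcal C_1$ and $u\in\mathbb R^{n_{\mathrm u}}$ with $n_{\mathrm u}\ge1$. On a compact region $\Omega$ of pairs $(x,u)$, the Jacobians are expressed as continuous functions of $p=\eta(x,u)$, where $\eta\in\mathcal C_1$. The velocity controller is

$$\dot\xi=A_{\mathrm k}\xi+B_{\mathrm k}\dot y,\qquad\dot u=C_{\mathrm k}\xi+D_{\mathrm k}\dot y,\tag{10}$$

with matrices that are $\mathcal C_1$ functions of $p$.

Following [1] (see also [8]), substitute $\tilde x=\xi-B_{\mathrm k}y$ and $\hat x=u-D_{\mathrm k}y$. By the product rule, (10) is equivalent, for $\mathcal C_1$ signals, to

$$\begin{aligned}\dot{\tilde x}&=A_{\mathrm k}\tilde x+(A_{\mathrm k}B_{\mathrm k}-\dot B_{\mathrm k})y,\\ \dot{\hat x}&=C_{\mathrm k}\tilde x+(C_{\mathrm k}B_{\mathrm k}-\dot D_{\mathrm k})y,\\ u&=\hat x+D_{\mathrm k}y.\end{aligned}\tag{11}$$

This is the realization of [1, Theorem 11]. As the substitution is reversible, both directions of that theorem follow at once.

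We call the loop *well posed* if $I-D_{\mathrm k}\,\partial h_{\mathrm y}/\partial u$ is invertible on $\Omega$ and, for each fixed $w$, the map from $\chi=(x,u,\xi)$ to $(x,\tilde x,\hat x)$ is a homeomorphism onto its image. Both conditions hold if $D_{\mathrm k}=0$. We may then use $\chi$ as the closed-loop state.

Differentiating (9) and solving (10) for $\dot u$ shows that $v=(\dot x,\xi)$ obeys the LPV closed loop

$$\dot v=A_{\mathrm{cl}}(p)v+B_{\mathrm{cl}}(p)\dot w,\qquad\dot z=C_{\mathrm{cl}}(p)v+D_{\mathrm{cl}}(p)\dot w.\tag{12}$$

### B. Closed-loop guarantees

**Assumption 4.** There are $M\succ0$ and $\lambda>0$ such that, for all $p\in\eta(\Omega)$ and all vectors $v,\omega$,

$$2v^\top M(A_{\mathrm{cl}}v+B_{\mathrm{cl}}\omega)+\|C_{\mathrm{cl}}v+D_{\mathrm{cl}}\omega\|^2\le\gamma^2\|\omega\|^2-2\lambda\|v\|_M^2.\tag{13}$$

This holds when the usual bounded-real matrix inequality is strictly satisfied with a constant $M$.

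**Theorem 3 (Closed-loop properties).** *Let the loop (9), (11) be well posed and satisfy Assumption 4. Consider solutions with $\chi,w\in\mathcal C_1$.*

*(a) If $(x,u)$ remains in $\Omega$, then $\|\dot z\|_{2,T}^2\le\gamma^2\|\dot w\|_{2,T}^2+\|v(0)\|_M^2$ for all $T\ge0$.*

*(b) If, in addition, $w$ is constant, then $\chi$ converges exponentially to some equilibrium.*

*(c) Every equilibrium with $(x_*,u_*)$ in the interior of $\Omega$ is Lyapunov stable. However, it is not isolated among the equilibria with the same $w_*$, and hence it is not asymptotically stable.*

*Proof:* See Appendix C.

Theorem 3 assumes a strict inequality and concludes less than [1, Theorem 12], which asserts USAS and the $\mathcal L_{\mathrm s2}$-gain bound $\gamma$. Part (c) rules out the first assertion, and Section V-C rules out the second. Imposing Assumption 1 on the closed loop would only exclude all loops covered by (c). These statements concern (11), not the reduced realization with integral action in [1, Corollary 2].

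## V. Examples

### A. Role of the hypotheses

*Assumption 3.* On $\mathcal X=[-1,1]^2$, with $\mathcal W=[-1,1]$, take

$$\dot x_1=w-x_1,\qquad\dot x_2=x_1-x_2,\qquad z=x_2.$$

Assumptions 1 and 2 hold, and $V=\|\dot x\|^2$ shows that the system is $(1,0,-1)$-VD. For $x_*=0$, inequality (6) fails at $x=(1,1)$ for every $\alpha$, contrary to [1, Proposition 1].

Now take $x(0)=(1,1)$ and $w=e^{-\beta t}$, so that $\dot x(0)=0$. The integrand of (8) at $t=0$ is $\beta^2-\alpha^{-1}$. Thus, for any given $\alpha$, inequality (8) fails for small $\beta$ and $T$.

*Observability.* Let $J$ be the planar rotation by $\pi/2$, and let $x=(r,x_3)$ with $r\in\mathbb R^2$. For $\|r\|,|x_3|,|w|\le1$, take

$$\dot r=(J-w^2I)r,\qquad\dot x_3=w-x_3,\qquad z=(wr,x_3).$$

The equilibria are $x_*=(0,w_*)$. Since

$$\tfrac d{dt}\|\dot r\|^2=2\dot w^2\|r\|^2-2\|w\dot r+\dot wr\|^2,\qquad\tfrac d{dt}\dot x_3^2\le\dot w^2-\dot x_3^2,$$

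the system is $(3,0,-I)$-VD. The input $w\equiv1$ distinguishes all states. Nevertheless, $\|r\|$ is constant under $w\equiv0$, so the system is not USAS.

### B. VD does not imply USD

Conjecture 1 of [1] states that $(Q,S,R)$-VD implies $(Q,S,R)$-USD. Let $\varepsilon>0$, $\mathcal W=[-\frac12,\frac12]$, and $\mathcal X=[-\frac12,\frac12]\times[-\frac1\varepsilon,\frac1\varepsilon]$, and consider

$$\dot x_1=w-x_1,\qquad\dot x_2=(w-x_1)^2-\varepsilon x_2,\qquad z=x_2.$$

The set $\mathcal X$ is invariant, $|\dot x_1|\le1$, and the equilibria are $x_*=(w_*,0)$.

The polynomial $V(v)=v_1^2+(v_1^2-v_2)^2/\varepsilon$ is positive definite, and along solutions $V(\dot x)=\dot x_1^2+\varepsilon x_2^2$. Adding the inequalities

$$\tfrac d{dt}\dot x_1^2\le\dot w^2-\dot x_1^2,\qquad\tfrac d{dt}(\varepsilon x_2^2)+\dot x_2^2=\dot x_1^4-\varepsilon^2x_2^2\le\dot x_1^2$$

shows that the system is $(1,0,-1)$-VD for every $\varepsilon$.

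For $w=\frac12\sin t$, the long-time averages of $w^2$ and $\dot x_1^2$ are $1/8$ and $1/16$. The average of $z$ is therefore $1/(16\varepsilon)$. By the Cauchy–Schwarz inequality, (2) with $w_*=0$ forces

$$\gamma\ge\frac1{\sqrt{32}\,\varepsilon}.$$

For $\varepsilon\le1/6$, this exceeds one, so the system is not $(1,0,-1)$-USD.

**Remark 2.** This example does not affect analysis by the matrix inequality [1, (16)] when $R\preceq0$ and $\mathcal X\times\mathcal W$ is convex. That inequality is stronger than VD. It states that

$$2e^\top M(f_xe+f_wd)\le s(d,h_xe+h_wd)$$

at every $(x,w)$ and for all $e,d$, where subscripts denote Jacobians. Set $(e,d)=(x-x_*,w-w_*)$, integrate along the segment from $(x_*,w_*)$ to $(x,w)$, and use concavity of $s(d,\cdot)$. This gives USD with storage $\|x-x_*\|_M^2$, a known implication [9].

### C. A closed loop without finite shifted gain

Take the plant $\dot x=w-x$, $y=x$, $z=u$, with $|w|\le1$ and $\Omega=[-1,1]^2$. Its Jacobians are constant, so $p=x(1-u^2)\in[-1,1]$ is an admissible scheduling variable. Choose

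$$\dot\xi=-\xi+\dot y,\qquad\dot u=p\,\xi.$$

Then (12) is $\dot v_1=\dot w-v_1$, $\dot v_2=v_1-v_2$, $\dot z=pv_2$. The bounds

$$2v_1\omega\le4\omega^2+\tfrac14v_1^2,\qquad2v_1v_2\le\tfrac32v_1^2+\tfrac23v_2^2$$

give (13) with $M=I$, $\gamma=2$, and $\lambda=1/8$.

With $r=-\tilde x$, the realization (11) is

$$\dot r=x-r,\qquad\dot u=(1-u^2)\,x\,\dot r.$$

The set given by $|x|\le1$, $|r|<2$, and $|u|<1$ is invariant, so the hypotheses stated in [1, Theorem 12] hold.

Start at the zero equilibrium and apply any nonzero smooth input of compact support with $|w|\le1$. Then $r\to0$ exponentially, and $\dot r\not\equiv0$. Since $x=r+\dot r$,

$$\operatorname{artanh}u(t)=\tfrac12r(t)^2+\int_0^t\dot r^2\,d\tau\;\longrightarrow\;\int_0^\infty\dot r^2\,d\tau>0.$$

Thus $z=u$ has a nonzero limit, although $w$ has finite energy. No bound (2) holds. The drift is of the same kind as in Brockett's nonholonomic integrator [10].

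## VI. Conclusions

Under its output-velocity bound, the performance theorem of [1] follows from the invariance of the set on which the weighted output error vanishes. VD alone does not give a shifted gain with the same constant. For the well-posed realized loop, a strict LPV inequality yields a velocity gain and convergence within the design region, as well as stability of interior equilibria. It does not yield USAS or a finite shifted gain.

## Appendix: Proofs

### A. Proof of Theorem 1

This is the Krasovskii–LaSalle argument [4]. Fix an equilibrium and set $w\equiv w_*$. By Assumption 1, $U(x)=V(f(x,w_*))$ is positive except at $x_*$. By (3), it does not increase along solutions. Hence $x_*$ is stable.

A solution starting near $x_*$ stays in a compact subset of $\mathcal X$. Its limit set is therefore nonempty and invariant, and $U$ is constant on it. In the strict case, (3) forces $\dot z\equiv0$ along every solution in this set. By observability and Assumption 1, the set is $\{x_*\}$. ∎

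### B. Proof of Theorem 2

We use Brouwer's theorem: a continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point. Its use to solve a variational inequality is due to Hartman and Stampacchia [11], and the closing distance estimate is the classical invariance argument [12].

Translate the state so that $x_*=0$, and put $\mathcal N=\{x\in\mathcal X\mid Lx=0\}$. Fix $a\in\mathbb R^n$ and a value $w\in\mathcal W$, and write $F=f+Bw$, so that $LF=Lf$. We claim that

$$(a-b)^\top F(b)\le0\qquad\text{for }b=\Pi_{\mathcal N}a.\tag{14}$$

For $k=1,2,\dots$, let $x_k\in\mathcal X$ be a fixed point of $x\mapsto\Pi_{\mathcal X}\big(a+kL^\top Lf(x)\big)$. By the characterization of the projection,

$$(a-x_k)^\top(q-x_k)\le k\,(Lf(x_k))^\top L(x_k-q)\qquad\text{for all }q\in\mathcal X.\tag{15}$$

Let $q$ follow the solution of $\dot q=F(q)$ from $x_k$, which stays in $\mathcal X$. Dividing (15) by $t$ and letting $t\downarrow0$ gives

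$$k\|Lf(x_k)\|^2\le(x_k-a)^\top F(x_k)\le K,\tag{16}$$

where $K$ is independent of $k$ by compactness. For $r_k=\|Lx_k\|$, inequalities (6) and (16) yield

$$r_k\to0,\qquad k\,r_k\|Lf(x_k)\|\le\sqrt\alpha\,K.\tag{17}$$

Pass to a subsequence with $x_k\to b$. Then $b\in\mathcal N$, and (16) gives $(a-b)^\top F(b)\le0$.

To identify $b$ as $\Pi_{\mathcal N}a$, we show that $(a-b)^\top(y-b)\le0$ for every $y\in\mathcal N$. If $r_k=0$ infinitely often, this follows from (15) with $q=y$. Otherwise, pass to a further subsequence on which $r_k>0$ and the unit vectors $e_k=Lx_k/r_k$ converge to some $e$. For fixed $j$ and large $k$, take

$$q=y+\frac{r_k}{r_j}(x_j-y)\in\mathcal X.$$

Then $L(x_k-q)=r_k(e_k-e_j)$, and $q\to y$ as $k\to\infty$. By (15) and (17),

$$(a-b)^\top(y-b)\le\sqrt\alpha\,K\,\|e-e_j\|.$$

Letting $j\to\infty$ proves (14).

Now take a solution with $\dot x(0)=0$. Then $Lf(x(0))=0$, so $x(0)\in\mathcal N$ by (6). Put $b(t)=\Pi_{\mathcal N}x(t)$, and let $\ell$ be a Lipschitz constant of $f$ on $\mathcal X$. Applying (14) with $a=x(t)$ and $w=w(t)$ gives

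$$\tfrac d{dt}\|x-b\|^2=2(x-b)^\top(f(x)+Bw)\le2(x-b)^\top(f(x)-f(b))\le2\ell\|x-b\|^2.$$

As $x(0)=b(0)$, it follows that $x(t)\in\mathcal N$ for all $t\ge0$, which gives (7). In (8), the second term therefore vanishes, and the first is nonnegative. ∎

### C. Proof of Theorem 3

Part (a) follows by integrating (13) along (12).

For (b) and (c), we use the arc-length idea of Bhat and Bernstein [13]. Let $w\equiv w_*$. Solving (10) for $\dot u$ and $\dot\xi$ gives $\dot\chi=H(p)v$, with $H$ continuous and hence bounded on $\eta(\Omega)$. By (13), there is a constant $c$ such that, while $(x,u)\in\Omega$,

$$\|\dot\chi(t)\|\le c\|v(t)\|_M\le c\,e^{-\lambda t}\|v(0)\|_M.\tag{18}$$

If $(x,u)$ remains in $\Omega$, then $\chi$ converges exponentially to a point where $v=0$. Such a point is an equilibrium, which proves (b).

For an equilibrium $\chi_*$ as in (c), integrating (18) gives

$$\|\chi(t)-\chi_*\|\le\|\chi(0)-\chi_*\|+\frac c\lambda\|v(0)\|_M.$$

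The right-hand side tends to zero as $\chi(0)\to\chi_*$. Nearby solutions therefore never reach the boundary of $\Omega$, and $\chi_*$ is stable.

Finally, (13) implies that $A_{\mathrm{cl}}$ is invertible. Its first block row expresses $\ddot x=f_x\dot x+f_u\dot u$, so $[\,f_x\ \ f_u\,]$ has full row rank at $(x_*,u_*)$. By the implicit function theorem, the solutions of $f(x,u)+B_{\mathrm w}w_*=0$ near $(x_*,u_*)$ form a manifold of dimension $n_{\mathrm u}\ge1$. Each of them gives an equilibrium $(x,u,0)$, so $\chi_*$ is not isolated. ∎

## References

[1] P. J. W. Koelewijn, S. Weiland, and R. Tóth, "Equilibrium-independent control of continuous-time nonlinear systems via the LPV framework (extended version)," arXiv:2308.08335, 2023.

[2] G. H. Hines, M. Arcak, and A. K. Packard, "Equilibrium-independent passivity: A new definition and numerical certification," *Automatica*, vol. 47, 2011.

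[3] J. W. Simpson-Porco, "Equilibrium-independent dissipativity with quadratic supply rates," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[5] Y. Kawano, K. C. Kosaraju, and J. M. A. Scherpen, "Krasovskii and shifted passivity-based control," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[6] K. S. Schweidel and M. Arcak, "Compositional analysis of interconnected systems using delta dissipativity," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[7] P. J. W. Koelewijn, S. Weiland, and R. Tóth, "Convex equilibrium-free stability and performance analysis of discrete-time nonlinear systems," arXiv:2402.09870, 2024.

[8] I. Kaminer, A. M. Pascoal, P. P. Khargonekar, and E. E. Coleman, "A velocity algorithm for the implementation of gain-scheduled controllers," *Automatica*, vol. 31, 1995.

[9] C. Verhoek, P. J. W. Koelewijn, S. Haesaert, and R. Tóth, "Convex incremental dissipativity analysis of nonlinear systems," *Automatica*, vol. 150, 2023.

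[10] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[11] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Math.*, vol. 115, 1966.

[12] J.-M. Bony, "Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés," *Ann. Inst. Fourier*, vol. 19, 1969.

[13] S. P. Bhat and D. S. Bernstein, "Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria," *Math. Control Signals Syst.*, vol. 22, 2010.
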